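# How Many Steps Can a Descent Algorithm Take on an M-convex Function?

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Every maximal sequence of improving exchanges minimizes an M-convex function with bounded domain. With $n$ variables and a domain of $\ell_\infty$-diameter $L$, at most $nL/2$ steps are needed if each exchange is a steepest one. We ask what happens in the worst case when this requirement is relaxed. If each step achieves a fixed fraction $\delta\in(0,1)$ of the steepest decrease, the worst-case number of steps over real-valued functions is $2^nL$, up to a factor polynomial in $n$. If any improving exchange is allowed, then for each fixed $n\ge3$ there are runs of length $\Omega(L^{n-2})$. This is within a factor $\mathrm O(L)$ of the trivial bound $(L+1)^{n-1}$, whose order is attained for $n=3$.

*key words: M-convex function, valuated matroid, descent algorithm, local search, worst-case analysis.*

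## 1. Introduction

Convexity guarantees that a descent method cannot be trapped at a nonoptimal point. It says much less about the number of steps. The example of Klee and Minty [6] shows this for linear programming, and long improving paths are also known for very sparse valued constraint problems [5].

M-convex functions, introduced by Murota [11] as an extension of the valuated matroids of Dress and Wenzel [3], are a standard setting for discrete descent. Let $V$ be a set of $n$ elements. Write $\chi_S$ for the characteristic vector of $S\subseteq V$, $\chi_v=\chi_{\{v\}}$, and $x(S)=\sum_{v\in S}x(v)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* if the following holds.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

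Moriguchi, Murota and Shioura [10] present two basic algorithms before their scaling algorithms. DESCENT accepts any exchange that lowers $f$, while STEEPEST_DESCENT takes a best one. Suppose that $\|x-y\|_\infty\le L$ on $\operatorname{dom}f$. They bound the iterations of the second algorithm by $\mathrm O(nL)$. For the first they give only the count $|\operatorname{dom}f|\le(L+1)^{n-1}$, and remark without an example that it may take exponential time.

Steepest descent has since been analyzed exactly [9], [13], [17] and accelerated by long steps [14]. Scaling has been extended to all M-convex functions [16], [18]. We know of no corresponding analysis for steps that are not steepest. The aim of this paper is to find out what lies between the two basic algorithms.

Let
$$\lambda(x)=\max_{u,v\in V}\{f(x)-f(x-\chi_u+\chi_v)\}$$
be the steepest decrease at $x$. For $0\le\delta\le1$, call an exchange at $x$ *$\delta$-steep* if its decrease is positive and at least $\delta\lambda(x)$.

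**Algorithm $\delta$-DESCENT**
S0: Choose $x\in\operatorname{dom}f$.
S1: If $\lambda(x)=0$, output $x$ and stop.
S2: Apply any $\delta$-steep exchange to $x$ and return to S1. □

Thus $\delta=0$ gives DESCENT and $\delta=1$ gives steepest descent. Let $I_\delta(n,L)$ be the largest number of steps over all M-convex functions in $n$ variables with diameter at most $L$, all starting points, and all choices in S2. Here $n\ge2$ and $L\ge1$ are integers. We obtain the last two rows of the following table, where $C$ is an absolute constant.

| Rule | Lower bound on $I_\delta$ | Upper bound on $I_\delta$ |
|---|---|---|
| $\delta=1$ (known) | $\lfloor n/2\rfloor L$ | $\lfloor n/2\rfloor L$ |
| $0<\delta<1$ | $2^nL/n^C$ | $\lceil1/\delta\rceil\,n2^{n-2}L$ |
| $\delta=0$, $n\ge3$ | $\lfloor L/9^{n-2}\rfloor^{n-2}$ | $(L+1)^{n-1}$ (from [10]) |

So any tolerance in the choice of the steepest exchange destroys polynomiality in $n$, already for valuated matroids. Yet any positive $\delta$ preserves linearity in $L$, independently of the function values. For $\delta=0$ linearity fails as well. It fails even for functions closed under scaling, which [10] minimizes in polynomial time: on these, DESCENT can take $\lfloor L/4\rfloor^{\lceil n/2\rceil}$ steps for $n\ge3$.

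## 2. Constructions of M-convex Functions

A function $g$ on $\mathbf Z^d$ is *M$^\natural$-convex* if its *lift* is M-convex. The lift has one more variable $x_0$; it equals $g(x)$ when $x_0=-\sum_i x_i$, and $+\infty$ otherwise. Exchanges for the lift correspond to the steps $\pm\chi_i$ and $\chi_i-\chi_j$ for $g$. A *descent path* is a sequence of such steps along which the value strictly decreases. All boxes below are integer boxes.

**Theorem 2.1** ([12, Chaps. 6 and 8])**:**

(i) A point $x\in\operatorname{dom}f$ minimizes an M-convex function $f$ if and only if $\lambda(x)=0$.

(ii) Suppose that $\operatorname{dom}f$ is the intersection of a box with a hyperplane $x(V)=\mathrm{const}$. Then $f$ is M-convex if and only if (M-EXC) holds for all pairs with $\|x-y\|_1=4$.

(iii) M-convexity and M$^\natural$-convexity are preserved by adding a linear function, by restriction to a box, and by infimal convolution, provided that the result has nonempty domain and is never $-\infty$.

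(iv) If $f$ is M-convex with bounded domain, then $f^\bullet(p)=\max_x\{\langle p,x\rangle-f(x)\}$ is submodular on $\mathbf R^V$. ■

We also use the Hessian criterion of Hirai and Murota [4], in a form for boxes. Put
$$H_{ij}(x)=g(x+\chi_i+\chi_j)-g(x+\chi_i)-g(x+\chi_j)+g(x).$$

**Lemma 2.2:** A real-valued function $g$ on a box is M$^\natural$-convex if and only if
$$H_{ij}\ge0,\qquad H_{ij}\ge\min\{H_{ik},H_{jk}\}\quad(k\notin\{i,j\})\tag{H}$$
hold wherever the entries are defined. The case $i=j$ is included. ■

*Proof.* Put $H_{0j}=0$. By Theorem 2.1 (ii), M$^\natural$-convexity means
$$H_{ij}+H_{kl}\ge\min\{H_{ik}+H_{jl},\,H_{il}+H_{jk}\}\qquad(\{i,j\}\cap\{k,l\}=\emptyset).$$
The instances containing the index $0$ are (H). In any other instance we may assume that $H_{ik}$ is the largest entry on the right. Then (H) gives $H_{ij}\ge H_{jk}$ and $H_{kl}\ge H_{il}$. □

### 2.1 Snake Functions

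Well-separated sets can be chosen freely as the nonbases of a matroid, as in Knuth's construction [7]. We need a variant in which the exceptional sets are connected.

A *snake* is a sequence $S_0,\dots,S_N$ of subsets of $V$ such that:

- $|S_i|=r-1$ for even $i$, and $|S_i|=r+1$ for odd $i$;
- consecutive sets are nested;
- $|S_i\triangle S_j|\ge2\min\{|i-j|,3\}$ for all $i,j$.

Two $r$-sets are *adjacent* if they differ by one exchange. The *clique* $\mathcal C_i$ consists of the $r$-sets $B$ with $|B\triangle S_i|=1$. Its members are pairwise adjacent, and two different cliques meet exactly when they are consecutive.

**Example 2.3** (Snake functions)**:** Given $\omega_0>\dots>\omega_N>0$, define $f$ on the characteristic vectors of all $r$-sets by
$$f(\chi_B)=\max\{\omega_i\mid B\in\mathcal C_i\},$$
where the maximum of the empty set is $0$. We show that $f$ is M-convex. Call $B$ *marked* if it lies in some clique.

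**Claim:** Adjacent marked sets lie in a common clique.

[Proof of Claim] Let $B\in\mathcal C_i$ and $B'\in\mathcal C_j$ with $i<j$. Since $|S_i\triangle S_j|\le4$, we have $j\le i+2$.

If $j=i+1$, write $\{S_i,S_j\}=\{I,J\}$ with $I\subset J$. The two marked sets are $I+e$ and $J-e'$. They are not adjacent if $e\notin J$ and $e'\in I$, so one of them lies in both cliques.

If $j=i+2$, then $|S_i\triangle S_j|=4$ forces the element of $B\triangle S_i$ to lie in $S_i\triangle S_{i+2}$. For even $i$ this gives $B\subset S_{i+1}$, and for odd $i$ it gives $B\supset S_{i+1}$. Thus $B\in\mathcal C_{i+1}$, and likewise $B'\in\mathcal C_{i+1}$. [End of Proof of Claim]

Take disjoint sets $A,Q$ with $|A|=r-2$ and $|Q|=4$. The six $r$-sets between $A$ and $A\cup Q$ form an octahedron with three antipodal pairs. By Theorem 2.1 (ii), it suffices to show that the least of the three pair sums of $f$ is attained at least twice.

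Call $\mathcal C_i$ *active* if it contains two vertices of the octahedron. Then $A\subset S_i\subset A\cup Q$, and $\mathcal C_i$ contains exactly one vertex of each antipodal pair. Two such sets $S_i,S_j$ satisfy $|S_i\triangle S_j|\le4$, and $|S_i\triangle S_j|\le2$ if their sizes agree. Hence there are at most two active cliques, and if there are two, they are consecutive. If some clique is active, the Claim shows that every marked vertex lies in an active clique. There are three cases.

(a) No clique is active. By the Claim, all marked vertices lie in one antipodal pair. The other two sums are $0$.

(b) Only $\mathcal C_i$ is active. The sums are the values at its three vertices. At most one of these vertices lies in $\mathcal C_{i-1}$ and has value $\omega_{i-1}$. The others have value $\omega_i$.

(c) $\mathcal C_i$ and $\mathcal C_{i+1}$ are active. Their two common vertices have value $\omega_i$ and unmarked antipodes. The third sum is at least $\omega_i$.

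This proves that $f$ is M-convex.

The next lemma is in the spirit of difference-preserving codes [15]. We include a direct proof.

**Lemma 2.4:** For all sufficiently large $n$ there is a snake with $N\ge2^n/n^{\mathrm O(1)}$. ■

*Proof.* Put $d(X,Y)=|X\triangle Y|/2$, $q=\lceil14\log_2n\rceil$ and $m=n-16q$. List all $\lfloor m/2\rfloor$-subsets of an $m$-set as $X_0,X_1,\dots$, with consecutive sets adjacent [19]. At most $m^{14}$ of them lie within distance $7$ of a given one. Greedy coloring therefore gives words $c(X_i)\in\{0,1\}^q$ that differ for distinct sets within distance $7$.

Divide the other $16q$ elements into eight *registers* of $q$ pairs each. A register stores a word by selecting one element from each pair. Start with $X_0$ in the main part and $c(X_0)$ in every register. In round $i$, first change $X_i$ to $X_{i+1}$. Then rewrite the registers, in a fixed order, from $c(X_i)$ to $c(X_{i+1})$, one differing bit at a time. This gives sets $Y_0,Y_1,\dots$ of equal size, each obtained from the previous one by an exchange.

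Suppose that $d(Y_s,Y_t)\le5$. At most two registers are partly rewritten at time $s$ or $t$, and at most five have different contents at these times. So some register holds complete words $c(X_i)$ at time $s$ and $c(X_j)$ at time $t$, and these words are equal. The main parts at those times are within distance $1$ of $X_i$ and $X_j$, respectively. Hence $d(X_i,X_j)\le7$, and so $i=j$.

This register is thus untouched between times $s$ and $t$. The intervening steps belong to at most one update of each other part, so no element is moved twice. Therefore $d(Y_s,Y_t)=|s-t|$. It follows that
$$d(Y_s,Y_t)\ge\min\{|s-t|,6\}\qquad\text{for all }s,t.$$
In particular, six consecutive exchanges move twelve distinct elements.

Let $N$ be the last even index. Put $S_j=Y_j$ for even $j$ and $S_j=Y_{j-1}\cup Y_{j+1}$ for odd $j$. These sets have the required sizes and nesting, and $|S_j\triangle Y_j|\le2$. If $|i-j|\le4$, both indices lie between two even indices at most six apart, so $|S_i\triangle S_j|=2|i-j|$. If $|i-j|\ge5$, then $|S_i\triangle S_j|\ge10-4=6$. Finally, $N\ge\binom m{\lfloor m/2\rfloor}\ge2^n/n^{\mathrm O(1)}$. □

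### 2.2 Spiral Functions

Triangulate $\mathbf Z^2$, with coordinates $(a,b)$, by edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. The two triangles at an edge form a rhombus. The *crease* of a function at the edge is the sum of its values at the two other vertices of the rhombus, minus the sum at the ends of the edge.

At a point $(a,b)$ put
$$e_0=\{(a+1,b),(a,b+1)\},\qquad e_1=\{(a+1,b),(a+1,b+1)\}.$$
Then
$$H_{ab}=\operatorname{crease}(e_0),\qquad H_{aa}=\operatorname{crease}(e_0)+\operatorname{crease}(e_1),\tag{1}$$
and symmetrically for $H_{bb}$. Thus nonnegative creases imply (H). Up to sign, these are the rhombus inequalities for hives [8].

**Example 2.5** (Spiral functions)**:** Let $\rho(a,b)=\max\{|a|,|b|,|a+b|\}$. *Ring* $R$ is the hexagon $\rho=R$, traversed through the corners
$$(R,-R),\ (R,0),\ (0,R),\ (-R,R),\ (-R,0),\ (0,-R).$$
On ring $R$, let $\theta\in\{0,\dots,6R-1\}$ count the steps from $(R,-R)$. Put $\theta(0,0)=0$.

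The six rays through the corners cut the plane into closed sectors, numbered $1,\dots,6$ in the order of traversal. A *strip* is the closed part of a sector between two consecutive rings. An edge is *stiff* if it lies on a ring or on one of the rays, and *soft* otherwise. The rhombus of a soft edge lies in one strip. We note two properties.

**(P1)** The crease of $\rho^2$ is at least $1$ at stiff edges and is $0$ at soft edges.

Indeed, it is $2$ on a ring, and $2R+1$ on a ray between rings $R$ and $R+1$. At a soft edge, each diagonal of the rhombus joins the same two rings.

**(P2)** The crease of $-\theta$ at a soft edge is nonnegative, and is $0$ in sectors 1–5.

In sectors 1–5, $\theta$ is linear. In sector 6, $-\theta$ is a linear function plus an extra $6R$ at each point $(R,-R)$. The only soft edge of that sector ending at $(R,-R)$ is $\{(R,-R),(R,-R-1)\}$, and its crease is $6(R+1)-6R=6$. At all other soft edges the extra terms contribute nonnegatively.

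It follows that $K\rho^2-\theta$ is M$^\natural$-convex on any given bounded box when $K$ is large. It decreases along each ring. For $K\ge6$ it also decreases from the last point $(R-1,-R)$ of ring $R$ to the first point $(R-1,-R+1)$ of ring $R-1$. We call the resulting descent path the *spiral*.

## 3. A Theorem on the Slopes of M-convex Functions

The following theorem bounds the optimality gap in terms of the steepest decrease. It plays the role of a Kurdyka–Łojasiewicz inequality, which general convex functions need not satisfy [2].

**Theorem 3.1:** Let $f$ be M-convex with diameter at most $L$. There is a multiset $\Sigma$ of at most $n2^{n-2}L$ positive numbers such that
$$f(x)-\min f\le\sum\{\sigma\in\Sigma\mid\sigma\le\lambda(x)\}\qquad(x\in\operatorname{dom}f).\tag{2}$$
■

*Proof.* After a translation and the addition of a constant, we may assume $\min f=f(0)=0$. Then $y(V)=0$ on $\operatorname{dom}f$. Hence $f^\bullet(0)=0$, and $f^\bullet$ is invariant under adding multiples of $\chi_V$.

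For $S\subseteq V$ let $K_S=\max\{y(S)\mid y\in\operatorname{dom}f\}$. On $\alpha\ge0$, the function $f^\bullet(\alpha\chi_S)$ is nonnegative, convex and piecewise linear. Its slopes are integers, the last being $K_S$. Thus
$$f^\bullet(\alpha\chi_S)=\sum_{k=1}^{K_S}\max\{\alpha-\sigma_{S,k},0\}\tag{3}$$
for some $0\le\sigma_{S,1}\le\dots\le\sigma_{S,K_S}$. Let $\Sigma$ consist of all positive $\sigma_{S,k}$. The range of $y(S)$ on $\operatorname{dom}f$ has length
$$K_S+K_{V\setminus S}\le\min\{|S|,n-|S|\}L\le nL/2.$$
Summing over complementary pairs gives $|\Sigma|\le n2^{n-2}L$.

Fix $x\in\operatorname{dom}f$ and put $\lambda=\lambda(x)$. We need two claims, both obtained by standard arguments of discrete convex analysis.

**Claim 1:** There is $p\in[0,\lambda]^V$ with $f(x)=\langle p,x\rangle-f^\bullet(p)$.

[Proof of Claim 1] Put $\gamma(u,v)=f(x-\chi_u+\chi_v)-f(x)$. Applying (M-EXC) to $x-\chi_v+\chi_w$ and $x-\chi_u+\chi_v$ gives $\gamma(u,w)\le\gamma(u,v)+\gamma(v,w)$. Hence $p(v)=\lambda+\min_u\gamma(u,v)$ lies in $[0,\lambda]$ and satisfies $p(w)-p(v)\le\gamma(v,w)$. By Theorem 2.1 (i), $x$ minimizes $f-\langle p,\cdot\rangle$. [End of Proof of Claim 1]

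Call $q,q'\in\mathbf R^V$ *similarly ordered* if $(q(u)-q(v))(q'(u)-q'(v))\ge0$ for all $u,v$.

**Claim 2:** For similarly ordered $q,q'$ and any $p'\in\mathbf R^V$,
$$f^\bullet(p'+q+q')-f^\bullet(p'+q)\ge f^\bullet(p'+q')-f^\bullet(p').$$

[Proof of Claim 2] First let $q=\alpha\chi_S$ and $q'=\beta\chi_{S'}$, where $S\subseteq S'$ and $\alpha,\beta\ge0$. Modulo $\chi_V$, the inequality is submodularity for the vectors $p'$ and $p'+\alpha\chi_S-\beta\chi_{V\setminus S'}$. The inequality is symmetric in $q,q'$, so it also holds when $S'\subseteq S$.

In general, modulo $\chi_V$, both $q$ and $q'$ are nonnegative combinations of the characteristic vectors of one chain. The inequality follows from the special case by telescoping in $q$ and in $q'$. [End of Proof of Claim 2]

Take $p$ from Claim 1, and let $S\subseteq V$ and $\varepsilon>0$. The vector $\lambda\chi_S-p$ is nonnegative on $S$ and nonpositive elsewhere, so it is similarly ordered with $\varepsilon\chi_S$. By the two claims,
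$$f^\bullet((\lambda+\varepsilon)\chi_S)-f^\bullet(\lambda\chi_S)\ge f^\bullet(p+\varepsilon\chi_S)-f^\bullet(p)\ge\varepsilon x(S).$$
Letting $\varepsilon\to0$ and using (3), we obtain
$$x(S)\le k_S:=|\{k\mid\sigma_{S,k}\le\lambda\}|.$$

Now write $p=\sum_S\alpha_S\chi_S$, where $\alpha_S>0$ and $S$ runs over a chain. Claim 2 with $p'=0$ gives $f^\bullet(p)\ge\sum_Sf^\bullet(\alpha_S\chi_S)$. Therefore
$$f(x)\le\sum_S\bigl(\alpha_Sk_S-f^\bullet(\alpha_S\chi_S)\bigr)\le\sum_S\sum_{k\le k_S}\min\{\alpha_S,\sigma_{S,k}\}.$$
The last expression is at most the right-hand side of (2). □

## 4. The Number of Steps of Descent Algorithms

### 4.1 Previous Bounds

**Theorem 4.1** ([9], [17]; see also [14, Theorem 3.2])**:** Let $f$ be M-convex with bounded domain. Started at $x$, Algorithm $1$-DESCENT takes exactly $\frac12\min\{\|x-y\|_1\mid y\in\arg\min f\}$ steps. ■

Hence $I_1(n,L)=\lfloor n/2\rfloor L$, the value being attained by a linear function on a product of segments.

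For $0<\delta<1$, the usual geometric improvement argument [1] gives a bound that depends on the function values. Claim 1 above implies $f(x)-\min f\le\lambda(x)nL/2$. So an integer-valued function with initial gap $\Gamma$ needs $\mathrm O(\delta^{-1}nL\log(\Gamma+1))$ steps.

### 4.2 Approximately Steepest Descent

We first remove the dependence on the values.

**Theorem 4.2:** Let $0<\delta\le1$. Any descent path of an M-convex function with diameter at most $L$ contains at most $\lceil1/\delta\rceil n2^{n-2}L$ steps that are $\delta$-steep. In particular, this number bounds $I_\delta(n,L)$. ■

*Proof.* Sort the multiset of Theorem 3.1 as $\sigma_1\le\sigma_2\le\cdots$, and put $s_j=\sigma_1+\dots+\sigma_j$, with $s_0=0$. By (2), the gap $f(x)-\min f$ of a nonoptimal point lies in some interval $(s_{j-1},s_j]$, and then $\lambda(x)\ge\sigma_j$. This interval has length $\sigma_j$, and a $\delta$-steep step starting in it lowers the gap by at least $\delta\sigma_j$. So at most $\lceil1/\delta\rceil$ such steps start in each interval. □

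**Corollary 4.3:** If DESCENT chooses uniformly at random among the improving exchanges, its expected number of steps is at most $n^32^{n-2}L$. ■

*Proof.* Given the past, each step is $1$-steep with probability at least $1/n^2$. Apply Theorem 4.2 with $\delta=1$. □

The factor $2^n$ in Theorem 4.2 is necessary for every $\delta<1$.

**Theorem 4.4:** There is an absolute constant $C$ such that $I_\delta(n,L)\ge2^nL/n^C$ for all $n\ge2$, $L\ge1$ and $0<\delta<1$. ■

*Proof.* A linear function on a segment gives $I_\delta\ge L$, so by enlarging $C$ we may assume that $n$ is large. Take the snake of Lemma 2.4 and its snake function $f$ with $\omega_i=(1-\delta)^i$. Let
$$f_L(x)=\min\{f(x_1)+\dots+f(x_L)\mid x_1+\dots+x_L=x\}.$$
This function is M-convex by Theorem 2.1 (iii), and its domain lies in $[0,L]^V$.

For $0\le i<N$ choose $B_i\in\mathcal C_i\cap\mathcal C_{i+1}$. Then $f(\chi_{B_i})=\omega_i$, and consecutive sets $B_i$ are adjacent. The affine function
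$$\ell_i(x)=x(S_i)-\min\{|S_i|,r\}+1$$
equals $1$ on $\mathcal C_i$ and is nonpositive on all other $r$-sets. Hence, for $i\le N-2$,
$$m_i=(\omega_i-\omega_{i+1})\ell_i+\omega_{i+1}\ell_{i+1}$$
is an affine minorant of $f$. It is tight at $B_i$. It is also tight at $B_{i+1}$, where $\ell_{i+1}=1$ and $\ell_i=0$.

Consequently $L\,m_i(x/L)$ is a minorant of $f_L$ that is tight at all the points
$$(L-k)\chi_{B_i}+k\chi_{B_{i+1}}\qquad(k=0,\dots,L).$$
Its linear part has coefficients in $[0,\omega_i]$, so $\lambda\le\omega_i$ at these points. Increasing $k$ by one is an exchange that lowers $f_L$ by $\omega_i-\omega_{i+1}=\delta\omega_i$. Concatenating these segments gives $(N-1)L$ consecutive $\delta$-steep steps. □

For $L=1$, the function $-f$ is a valuation of a uniform matroid. Its values need exponentially many digits, and by §4.1 this is unavoidable for integer-valued examples with fixed $\delta>0$. For $\delta=0$ we may instead take $\omega_i=N+1-i$. Thus DESCENT can take $2^n/n^{\mathrm O(1)}$ steps on a valuated matroid with $\mathrm O(n)$-bit integer values.

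### 4.3 Arbitrary Descent

Restrict the lift of Example 2.5 to $[-R,R]^3$. Its domain is then the hexagon $\rho\le R$, and the spiral visits every point of it. With $R=\lfloor L/2\rfloor$ we obtain
$$3R(R+1)\le I_0(3,L)\le(L+1)^2.$$

Following [10], an M-convex function $f$ is *closed under scaling* if $x\mapsto f(\alpha x+y)$ is M-convex for every positive integer $\alpha$ and every $y\in\mathbf Z^V$ for which its domain is nonempty.

**Theorem 4.5:** For $n\ge3$ and $L\ge4$, there is an M-convex function closed under scaling, with $n$ variables and diameter at most $L$, that has a descent path with at least $\lfloor L/4\rfloor^{\lceil n/2\rceil}$ steps. ■

*Proof.* Put $R=\lfloor L/4\rfloor$ and $m=\lceil n/2\rceil-1$. Let $s$ be a spiral function on $[-R,R]^2$. Consider $\sum_{j=1}^m\varepsilon_js(a_j,b_j)$ with all $\varepsilon_j>0$, restricted to the points whose coordinate sum lies in $[-2R,2R]$. By Lemma 2.2 and Theorem 2.1 (iii), its lift is M-convex. The lift has $2m+1$ variables and diameter at most $4R$. For even $n$, add a variable fixed at $0$.

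A crease of a scaled copy of $s$ is a sum of $\alpha^2$ creases of $s$, and convexity along lines survives scaling. So the same argument applies to every scaling of the lift.

Call a step *useful* if it has the form $-\chi_i$ and the coordinate sum lies in $[-R,R]$ at both ends. For $m=1$ the spiral has $R(R+1)$ useful steps.

Given a path for $m-1$ pairs, place the new pair at $(R,-R)$. Replace each useful step $-\chi_i$ as follows. First move the new pair around ring $R$ to $(R-1,-R)$. Then take the step $\chi_{a_m}-\chi_i$. All these steps descend if $\varepsilon_m$ is small enough.

If the coordinate sum is $c\in[-R,R]$ before such a turn, it stays in $[c-R,c+R]\subseteq[-2R,2R]$ during the turn. On the third and fourth sides it falls from $c+R$ to $c-R$ by steps of the form $-\chi_j$. At least $R$ of these are useful. Induction gives at least $R^{m+1}$ useful steps. □

This construction spends two variables on each factor $L$. We now show that one suffices.

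**Theorem 4.6:** For $n\ge3$, we have $I_0(n,L)\ge\lfloor L/9^{n-2}\rfloor^{n-2}$. ■

The idea is to insert a given long path into the first side of many rings of a spiral, identifying one of its variables with $b$. The rest of each ring makes it possible to run the path again.

The *size* of a box is the sum of its side lengths. It equals the diameter of the lift of any function on that box. A *track* consists of an M$^\natural$-convex function on a bounded box, a descent path, and two distinct coordinates $t,w$ such that:

- $t$ is at its lower bound at the first point of the path, and at its upper bound at the last point;
- $w$ is at its lower bound at some point of the path.

**Lemma 4.7:** If there is a track in $d$ variables with size $T\ge1$ and $k$ steps, then there is a track in $d+1$ variables with size between $8T$ and $9T$ and at least $Tk$ steps. ■

*Proof.* After a translation, let the given function be $g(t,z)$ on $[l,0]\times U$, where $U$ is a box in $\mathbf Z^W$. Then $U$ has size $D=T+l$. Let $z^+$ be the top corner of $U$, and let $P$ be the given path.

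**Claim 1:** There are $M>0$ and an M$^\natural$-convex extension $G$ of $g$ to $(-\infty,0]\times U$ such that:

(a) $G(t,z)=h(z)-Mt$ for $t\le-T$, where $h$ is strictly decreasing in every coordinate;

(b) $G$ has a descent path from $(-T,z^+)$ to the first point of $P$.

[Proof of Claim 1] Choose $\mu>\max g-\min g$. For $s\ge0$ and $z\in U$ put
$$G_0(l-s,z)=\min\{g(l,z-y)-\mu y(W)\mid y\in\mathbf Z^W,\ y\ge0,\ y(W)\le s,\ z-y\in U\}.$$
The set $\{(-s,y)\mid y\ge0,\ y(W)\le s\}$ lifts to the intersection of a box with the hyperplane of coordinate sum zero. So a linear function on it is M$^\natural$-convex. The function $G_0$ is the convolution of such a function with the restriction of $g$ to $t=l$, restricted to a box. Hence $G_0$ is M$^\natural$-convex. It is bounded and agrees with $g$ at $t=l$.

For $s\ge D$ the minimum is attained when $z-y$ is the bottom corner of $U$. Thus $G_0=\mathrm{const}-\mu z(W)$ for $t\le-T$.

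Put $G=g$ for $t\ge l$ and $G=G_0+M(l-t)$ for $t\le l$. Then (a) holds. The only conditions in (H) not inherited from one of the two pieces are the lower bounds on $H_{tt}$ at $t=l-1$. This entry grows with $M$, while the other entries do not depend on $M$. So $G$ is M$^\natural$-convex for large $M$.

The first point of $P$ can be reached from $(-T,z^+)$ by $D$ steps of the forms $\chi_t$ and $\chi_t-\chi_v$ with $v\in W$. All of them descend for large $M$. [End of Proof of Claim 1]

Put $E(t,z)=G(t,z)+Mt$. This function is M$^\natural$-convex. It is convex in $t$ and equals $h(z)$ for $t\le-T$, so it is nondecreasing in $t$. On $\mathbf Z^2\times U$ define
$$\tau(a,b)=\min\{a,\ b,\ a+b-T,\ 0\},$$
$$F(a,b,z)=K\rho(a,b)^2-M\theta(a,b)+E(\tau(a,b),z).$$
On each strip, the last term equals $E(\ell(a,b),z)$ for the affine function $\ell$ in the following table.

| Strip | $\ell$ |
|---|---|
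| inside ring $T$, or in sectors 4–6 | $a+b-T$ |
| outside ring $T$, in sector 1 | $b$ |
| outside ring $T$, in sector 2 | $0$ |
| outside ring $T$, in sector 3 | $a$ |

Indeed, in sectors 4–6 we have $a+b\le0$, so both $\tau$ and $\ell$ are at most $-T$. In all other cases $\tau=\ell$.

**Claim 2:** For large $K$, the function $F$ is M$^\natural$-convex on $[-2T,2T]^2\times U$.

[Proof of Claim 2] We check (H) at $(a,b,z)$, using the edges $e_0,e_1$ of (1). Throughout, $v$ denotes an element of $W$. The terms $K\rho^2-M\theta$ affect only $H_{aa}$, $H_{ab}$ and $H_{bb}$.

*Conditions containing none of these three entries.* Such a condition involves at most one of the indices $a,b$, say $a$. The difference $\tau(a+1,b)-\tau(a,b)$ is $0$ or $1$. If it is $1$, the condition is an instance of (H) for $E$. If it is $0$, all $H_{av}$ vanish, and the condition again follows from (H) for $E$.

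*Conditions with indices in $\{a,b\}$ only.* On the rhombus of a soft edge, the last term of $F$ is a convex function of $a$, of $b$, or of $a+b$, so its crease is nonnegative. By (P1) and (P2), the crease of $F(\cdot,\cdot,z)$ at a soft edge is at least the crease of that term. By (P1), we can choose $K$ so that the creases at the finitely many relevant stiff edges are positive and exceed all entries $H_{av}$ and $H_{bv}$. The conditions now follow from (1).

*The conditions $H_{aa}\ge H_{av}$ and $H_{bb}\ge H_{bv}$.* We treat the first; the second is analogous. It holds if $e_0$ or $e_1$ is stiff. Otherwise the rhombi of $e_0$ and $e_1$, which share a triangle, lie in one strip. Then $H_{aa}$ is at least the second difference of $E(\ell,z)$ in $a$. If $\ell$ depends on $a$, this difference is at least $H_{av}$ by (H) for $E$. If not, both it and $H_{av}$ vanish.

*Conditions on a triple $\{a,b,v\}$.* We need the minimum of $H_{ab},H_{av},H_{bv}$ to be attained at least twice. Suppose first that $e_0$ is soft and lies in a strip with $\ell=a$ or $\ell=b$. Then $H_{ab}=0$ by (P1) and (P2). One of $H_{av},H_{bv}$ also vanishes, and the other is nonnegative.

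In every other case $e_0$ lies in a strip with $\ell=a+b-T$ or $\ell=0$. This is because a stiff edge of direction $(1,-1)$ lies either on a ring in sector 2 or 5, or on the line $a+b=0$. Thus $\ell$ has the same value at both ends of $e_0$, and $H_{av}=H_{bv}$. If $e_0$ is stiff, then $H_{ab}\ge H_{av}$ by the choice of $K$. If $e_0$ is soft, the same inequality follows from $H_{tt}\ge H_{tv}$ for $E$ when $\ell=a+b-T$, and from $H_{av}=0$ when $\ell=0$. [End of Proof of Claim 2]

Take also $K\ge6M$. On the first side of ring $R\ge T$ we have $\theta=R+b$ and $\tau=b$, so
$$F(R,b,z)=KR^2-MR+G(b,z)\qquad(-R\le b\le0).\tag{4}$$
Start at $(2T,-2T,z^+)$ and perform the following for $R=2T,2T-1,\dots,T$.

1. With $(a,b)=(R,-R)$, raise $z$ to $z^+$ by unit steps. Then raise $b$ to $-T$. These steps descend by (4) and Claim 1 (a).
2. Follow the path of Claim 1 (b) and then $P$, with $b$ in the role of $t$. These steps descend by (4), and they end at $(a,b)=(R,0)$.
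3. With $z$ fixed, follow the ring to its last point. Each step lowers $-M\theta$ by $M$. The last term of $F$ does not increase: $\tau$ is constant on the second side and decreases on the third, after which the term stays equal to $h(z)$.
4. Step to the first point of ring $R-1$. This lowers $F$ by $K(2R-1)-M(6R-1)>0$.

At the end $a+b=0$, so we can raise $z$ to $z^+$ once more by descending steps. The whole path contains $T+1$ copies of $P$.

Delete everything before a point of the first copy at which $w$ is at its lower bound. At least $Tk$ steps remain. On the remaining path, $w$ starts at its lower bound and ends at its upper bound. The coordinate $a$ reaches its lower bound $-2T$ on the first ring. So we have a track with $(w,a)$ in the roles of $(t,w)$. Its size is $8T+D$, where $0\le D\le T$. □

*Proof of Theorem 4.6.* Let $m=\lfloor L/9^{n-2}\rfloor$, and assume $m\ge1$. The function $g(t,w)=-t$ on $[0,m]^2$, with the path along $w=0$, is a track of size $2m$ with $m$ steps. Apply Lemma 4.7 a total of $n-3$ times. The size never decreases, so we obtain a track in $n-1$ variables with at least $m^{n-2}$ steps. Its size is at most $2\cdot9^{n-3}m\le L$. Its lift is the required M-convex function. □

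## 5. Conclusion

For fixed $0<\delta<1$, Theorems 4.2 and 4.4 determine the worst case of $\delta$-DESCENT up to a factor polynomial in $n$. For arbitrary descent with $n$ fixed, the order is $L^2$ when $n=3$. For $n\ge4$ we have shown only that it lies between $L^{n-2}$ and $L^{n-1}$. We also do not know whether the factor $2^n$ in Corollary 4.3 can be replaced by a polynomial.
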